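# Computational Tractability of Searching for Nearly Optimal Regularities in Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Aragones et al. (2005), a decision maker looks for an accurate linear regression subject to a bound on its complexity. Eilat proved that this search is NP-hard whenever the cost of a coefficient is a nonlinear concave function $\varphi$ of its size. We determine how much of the difficulty remains when the variables are far from collinear and approximate answers are accepted. To every such $\varphi$ with $\varphi(0)=0$, and every rational bound $\kappa>1$ on the condition number of the Gram matrix, we attach an explicit constant $A_\varphi(\kappa)\in(1,\kappa]$. For every rational $r\in(0,1)$, the least cost of reaching $R^2\ge r$ is NP-hard to approximate within any factor below $A_\varphi(\kappa)$. Conversely, suppose that $\varphi$ can be evaluated efficiently and the budget is enlarged by a factor $\alpha\ge1$. Then the fraction $\min\{1,\alpha/A_\varphi(\kappa)\}$ of the originally optimal $R^2$ can be attained in polynomial time, up to arbitrarily small fixed errors in cost and accuracy. No larger fraction can be guaranteed unless P = NP. For the bridge cost $|t|^p$, $0<p<1$, the constant is $\kappa^{1-p}$. The results extend to non-decreasing nonlinear costs whose average $\varphi(t)/t$ is non-increasing, and to non-decreasing costs that are discontinuous at 0.

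## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, hereafter *AGPS*) ask how a person can learn something from data that she has known all along. Their answer is computational. Finding an accurate regression with few variables is hard, so a good regression may go unnoticed until someone points it out. Eilat, in *Computational Tractability of Searching for Optimal Regularities*, examines how far this answer depends on counting variables. He charges a cost $\varphi(b_j)$ for each coefficient and shows that the search is hard for every nonlinear concave $\varphi$ (his Theorem 1) and for every non-decreasing $\varphi$ that jumps at 0 (his Proposition 2).

These results leave two questions open. First, they concern exact optimization, and so they do not say whether the overlooked regularity is appreciably better than one that is easy to find. Second, they place no limit on collinearity, although the variables in a carefully assembled knowledgebase may be only mildly correlated.

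We answer both questions for all of these cost functions, and for some others. We measure collinearity by the condition number $\kappa$ of the Gram matrix, normalize $\varphi(0)=0$, and define a constant $A=A_\varphi(\kappa)$ by comparing the graph of $\varphi$ with parabolas. We show the following.

(I) For every rational $\kappa>1$, however close to 1, we have $A>1$. At every rational accuracy level $r\in(0,1)$, it is NP-hard to come within a factor smaller than $A$ of the least cost, even if a small fixed loss of accuracy is tolerated.

(II) It is NP-hard to guarantee more than a fraction $1/A$ of the best accuracy that the budget permits. With $\alpha$ times the budget, where $1\le\alpha<A$, the bound is $\alpha/A$.

(III) If $\varphi$ can be evaluated efficiently, one deterministic polynomial time algorithm matches both bounds, up to arbitrarily small fixed errors in cost and accuracy.

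Concave costs thus differ in how much difficulty they cause. The constant is $\kappa^{1-p}$ for the bridge cost $|t|^p$, and it is $\kappa$ for the logarithmic cost and for bounded costs. For a cost with two positive slopes it stays bounded as $\kappa$ grows.

Earlier work has followed two lines. The first proves hardness without restricting collinearity. For the number of variables, see Natarajan (1995) and the inapproximability results of Foster, Karloff and Thaler (2015). For concave penalties, see Huo and Chen (2010) and Chen, Ge, Wang and Ye (2014). Chen et al. (2017) treat general concave penalties and prove that the penalized problem is hard to solve within a large additive error.

The second line takes collinearity into account, for the cost that counts variables. Das and Kempe (2011) show that forward selection attains a fraction $1-e^{-\lambda}$ of the optimal $R^2$, where $\lambda$ is a smallest sparse eigenvalue of the correlation matrix. Axiotis and Sviridenko (2021) nearly match the best $k$-variable fit with $O(\kappa k)$ variables, where $\kappa$ is a restricted condition number, and they conjecture that the exponent of $\kappa$ cannot be lowered. The result closest to ours is that of Lin, Mirrokni and Woodruff (2026), who rule out $O(\kappa^{1-\gamma}k)$ variables, for each $\gamma>0$, under a randomized Small-Set Expansion Hypothesis. Our lower bounds assume only P ≠ NP, identify the exact constant, and apply to every nonlinear concave cost. We know of no earlier matching bounds in terms of $\kappa$ for bridge costs or for general concave costs.

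Section 2 sets up the model and defines $A$. Section 3 states the results, and Section 4 discusses them. Appendix A contains the proofs, and Appendix B states the results from complexity theory on which they rely.

## 2. Framework

We keep Eilat's notation. The decision maker (DM) explains a nonzero vector $Y\in\mathbb{R}^n$ by the columns $X_1,\dots,X_m$ of a knowledgebase $\Pi\in\mathbb{R}^{n\times m}$. All data are rational and all variables have mean zero. A regularity is a vector $b\in\mathbb{R}^m$. Its accuracy and its cost are

$$R^2(b)=1-\frac{\|Y-\Pi b\|^2}{\|Y\|^2},\qquad \Theta(b)=\sum_{j=1}^m\varphi(b_j).$$

The accuracy-cost feasible set is

$$\Gamma=\{(r,c)\mid R^2(b)\ge r\text{ and }\Theta(b)\le c\text{ for some }b\}.$$

**Problem 1 (Const-Opt):** *Given $Y$, $\Pi$ and $C>0$, maximize $R^2(b)$ subject to $\Theta(b)\le C$.* We write $R^*(C)$ for the supremum.

**Problem 2 (Feasibility):** *Given $Y$, $\Pi$, $r$ and $c>0$, decide whether $(r,c)\in\Gamma$.*

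We call $\Pi$ *$\kappa$-conditioned* if $\Pi^T\Pi$ is positive definite and the ratio of its largest to its smallest eigenvalue is at most $\kappa$. Uncorrelated variables with equal variances have $\kappa=1$. Throughout, $\kappa>1$ is a fixed rational number.

Consider the following properties of a function $\varphi:\mathbb{R}\to\mathbb{R}_+$.

C-1. $\varphi(0)=0$, $\varphi(t)=\varphi(-t)$, and $\varphi$ is non-decreasing on $[0,\infty)$.

C-2. The average cost $\psi(t)=\varphi(t)/t$ is non-increasing, but not constant, on $(0,\infty)$.

C-3. There is a fixed cost: $\varphi(0+)>0$.

We say that $\varphi$ is a *sparsity cost* if it satisfies C-1 and at least one of C-2 and C-3. The condition $\varphi(0)=0$ is a normalization, obtained by subtracting $m\varphi(0)$ from every cost. After this normalization, the functions in Eilat's Theorem 1 satisfy C-2 and those in his Proposition 2 satisfy C-3. Property C-2 is weaker than concavity, as $\max\{\sqrt{|t|},|t|\}$ shows. Familiar sparsity costs include the bridge costs with exponent below 1 (Frank and Friedman 1993), SCAD (Fan and Li 2001) and MCP (Zhang 2010).

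To motivate our constant, observe that giving a single variable the coefficient $t$ raises accuracy by an amount of the form $yt-zt^2$. Call a pair $y,z>0$ *admissible* if

$$yt-zt^2\le\varphi(t)\qquad\text{for all }t\ge0 .$$

Such a variable, used alone, never returns more than it costs. In a $\kappa$-conditioned knowledgebase, however, a well chosen group of variables can lower the effective curvature from $z$ to $z/\kappa$. The best return per unit of cost is then

$$A_\varphi(\kappa)=\sup\left\{\frac{yt-zt^2/\kappa}{\varphi(t)}\ \middle|\ t>0,\ (y,z)\text{ admissible}\right\}.\tag{1}$$

Equivalently, $A_\varphi(\kappa)$ is the least $A$ with this property: whenever a parabola $yt-zt^2$ lies below $\varphi$, the flatter parabola $yt-zt^2/\kappa$ lies below $A\varphi$.

## 3. Computational Complexity Results

Our main result strengthens the hardness statement of Eilat's Theorem 1 for accuracy levels below 1. It restricts the knowledgebase, widens the class of costs, and opens a gap in both cost and accuracy.

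**Theorem 1:** *Let $\varphi$ be a sparsity cost and let $A=A_\varphi(\kappa)$. For every rational $r\in(0,1)$ and every $\varepsilon\in(0,1)$ there is $\delta>0$ such that, given $Y$, a $\kappa$-conditioned $\Pi$ and $c>0$, it is NP-hard to distinguish between*

*Yes:* $(r,c)\in\Gamma$;

*No:* $(r-\delta,\ (A-\varepsilon)c)\notin\Gamma$.

The level $r=1$ has to be excluded. When $\Pi$ has full column rank there is at most one perfect fit, and it is found by solving a linear system. The next proposition shows that the gap is never trivial, and evaluates it in the standard cases.

**Proposition 2:** *Every sparsity cost satisfies $1<A_\varphi(\kappa)\le\kappa$. Moreover:*

*(a) If $\varphi(t)=|t|^p$ with $0<p<1$, then $A_\varphi(\kappa)=\kappa^{1-p}$.*

*(b) If $\varphi$ satisfies C-3, or is bounded, or equals $\log(1+|t|)$, then $A_\varphi(\kappa)=\kappa$.*

*(c) If $\varphi(t)=\min\{|t|,\ 1-a+a|t|\}$ with $0\le a<1$, then $A_\varphi(\kappa)$ is the solution $A$ of*

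$$aA+(1-a)\sqrt{A/\kappa}=1 .$$

In particular, Feasibility is NP-hard for every sparsity cost even when the eigenvalues of $\Pi^T\Pi$ differ by at most one percent.

We turn to Const-Opt, where the budget is given and accuracy is the objective. Here a single family of instances gives a bound for all budgets at once.

**Theorem 3:** *Let $\varphi$ be a sparsity cost and let $A=A_\varphi(\kappa)$. For every $\varepsilon>0$ there is $r_0>0$ such that, given $Y$, a $\kappa$-conditioned $\Pi$, $c>0$ and $r\ge r_0$, it is NP-hard to distinguish between*

*Yes:* $(r,c)\in\Gamma$;

*No: every $b$ satisfies* $\displaystyle R^2(b)\le r\left[(1+\varepsilon)\frac{\Theta(b)}{Ac}+\varepsilon\right]$.

These two theorems require nothing about the computability of $\varphi$. The positive result needs one more property.

C-4. For each fixed $\eta>0$, given a rational $t$, a rational number between $\varphi(t)$ and $(1+\eta)\varphi(t)$ can be computed in polynomial time.

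**Theorem 4:** *Let $\varphi$ be a sparsity cost satisfying C-4 and let $A=A_\varphi(\kappa)$. For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm that, given $Y$, a $\kappa$-conditioned $\Pi$, and rationals $C>0$ and $\alpha\ge1$, returns $b$ with*

$$\Theta(b)\le(1+\varepsilon)\alpha C\qquad\text{and}\qquad R^2(b)\ge\min\{1,\alpha/A\}\,R^*(C)-\varepsilon .$$

The proof uses only that the smallest eigenvalue of $\Pi^T\Pi$ is at least $\max_j\|X_j\|^2/\kappa$. For standardized variables this is a condition on the smallest eigenvalue of the correlation matrix alone.

To combine the results, fix a rational $\alpha\ge1$ and a number $\rho\in[0,1]$. Call $(\alpha,\rho)$ *attainable* if, for every fixed $\varepsilon>0$, some polynomial time algorithm returns on all $\kappa$-conditioned instances a vector $b$ with $\Theta(b)\le(1+\varepsilon)\alpha C$ and $R^2(b)\ge\rho R^*(C)-\varepsilon$.

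**Corollary 5:** *Suppose that P ≠ NP and that $\varphi$ is a sparsity cost satisfying C-4. Then $(\alpha,\rho)$ is attainable if and only if $\rho\le\alpha/A_\varphi(\kappa)$. Moreover, the problem in Theorem 1 can be solved in polynomial time, for every fixed $\delta>0$, if $A-\varepsilon$ is replaced by $A+\varepsilon$.*

The two sides of the threshold rest on different ideas. For hardness, we hide a sparse group of variables whose joint curvature is about $1/\kappa$ times their separate curvature. We start from the subspace encoding of Smooth Label Cover due to Guruswami, Raghavendra, Saket and Wu (2016) and Briët, Regev and Saket (2015). We then embed it at many scales simultaneously, so that vectors which encode no labeling are nearly orthogonal to every indicator vector. The resulting objective has the same general shape as that of Lin, Mirrokni and Woodruff (2026), with a projection in place of their graph.

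For the algorithm, we replace each coefficient by a lottery, solve a convex program, and round. For the counting cost, this is the approach of the Boolean and perspective relaxations with randomized rounding (Pilanci, Wainwright and El Ghaoui 2015; Xie and Deng 2020). The step that handles a general cost is Lemma A.3. It shows that the variance of *any* finite lottery can be divided by $\kappa$, with its mean unchanged, while its expected cost is multiplied by at most $A_\varphi(\kappa)$. The hard instances involve only lotteries that are almost always zero, and the lemma shows that these are the worst case.

## 4. Discussion

The argument of AGPS is more persuasive if the regularities that escape notice are substantially better than those that do not. Corollary 5 measures this difference in the worst case. Take a DM with cost $\sqrt{|t|}$ and knowledgebases with $\kappa=4$. She can secure essentially half of the optimal $R^2$ at essentially her original budget, or essentially all of it at twice the budget. Unless P = NP, no efficient method has a better guarantee. With a SCAD cost, the corresponding figures are one quarter of the optimal $R^2$ and four times the budget.

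The results also refine the contrast between Lasso and concave costs. Exact optimization becomes NP-hard as soon as the bridge exponent falls below 1. On well-conditioned data, however, the unavoidable loss $\kappa^{1-p}$ changes continuously with $p$, and it vanishes as either $p$ or $\kappa$ approaches 1. A substantial loss requires both economies of scale in the cost and correlation among the variables.

One might expect the DM to do best by dividing coefficients by $\kappa$ and using more variables. This reasoning suggests the constant $\sup_t\kappa\varphi(t/\kappa)/\varphi(t)$. It gives the right answer for bridge costs, but not in general. In Proposition 2(c) with $a=1/2$ and $\kappa=4$, it gives $1.6$, whereas the threshold is about $1.41$.

Some limitations should be noted. We prove hardness and do not address membership in NP, which depends on the arithmetic of $\varphi$. The algorithm allows a small overrun of the budget, and the degree of its running time grows as $\varepsilon$ decreases. Finally, we do not determine the threshold for non-convex costs that satisfy neither C-2 nor C-3.

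## Appendix A - Proofs

Under C-1 and C-2, we have $\varphi(s)\le\varphi(t)\le(t/s)\varphi(s)$ for $0<s<t$. Hence $\varphi$ is positive and continuous on $(0,\infty)$. We use this without further mention.

### Proof of Proposition 2

If $(y,z)$ is admissible and $u=t/\kappa$, then $yt-zt^2/\kappa=\kappa(yu-zu^2)\le\kappa\varphi(u)$. Therefore

$$A_\varphi(\kappa)\le\sup_{t>0}\frac{\kappa\varphi(t/\kappa)}{\varphi(t)}\le\kappa.\tag{2}$$

Under C-3, the parabola $\varphi(0+)(2t/u-t^2/u^2)$ is admissible for every $u>0$. At $t=\kappa u$ the ratio in (1) equals $\kappa\varphi(0+)/\varphi(\kappa u)$, which tends to $\kappa$ as $u\to0$. Thus $A_\varphi(\kappa)=\kappa$.

Under C-2, choose $y$ strictly between two values of $\psi$. The continuous function $(y-\psi(u))/u$ is negative near 0, positive somewhere, and at most $y/u$. So it attains a maximum $z>0$ at some $u$. The pair $(y,z)$ is admissible and $yu-zu^2=\varphi(u)$. At $t=u$ the ratio in (1) exceeds 1.

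Suppose next that $\psi$ is convex and has a negative derivative. Its tangent $y-zt$ at any $u>0$ gives an admissible pair with $yu-zu^2=\varphi(u)$. Taking $t=\kappa u$ shows that the first inequality in (2) is an equality. This applies to $\psi(t)=t^{p-1}$ and proves (a). It also applies to $\psi(t)=\log(1+t)/t=\int_0^1(1+st)^{-1}ds$, for which the supremum in (2) is $\kappa$.

Now let $\varphi$ be bounded and satisfy C-2. Fix $t_0>0$ and put $u=2t_0$. The parabola $\varphi(t_0)(2t/u-t^2/u^2)$ is at most $\min\{t\psi(t_0),\varphi(t_0)\}\le\varphi(t)$, so it is admissible. Taking $t=\kappa u$ gives $A_\varphi(\kappa)\ge\kappa\varphi(t_0)/\sup\varphi$. Letting $t_0\to\infty$ completes (b).

In (c), a pair is admissible exactly when $y\le1$ and $(y-a)_+^2\le4z(1-a)$. For $1\le A\le\kappa$, its flatter parabola lies below $A\varphi$ exactly when $(y-aA)_+^2\le4zA(1-a)/\kappa$. This holds for all admissible pairs if and only if $y-aA\le(y-a)\sqrt{A/\kappa}$ for all $y\in(a,1]$. Since $\sqrt{A/\kappa}\le1$, the binding case is $y=1$, which gives the stated equation. QED.

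### Proof of Theorems 1 and 3

The reduction starts from the following problem, whose hardness is proved afterwards.

*Proposition A.1:* For every $\varepsilon_0\in(0,1)$ it is NP-hard, given a rational orthogonal projection $P\in\mathbb{R}^{N\times N}$ and a positive integer $k$, to distinguish between

*Yes:* some $x\in\{0,1\}^N$ with exactly $k$ ones satisfies $\|Px\|^2\ge(1-\varepsilon_0)k$;

*No:* every $x\in[0,1]^N$ satisfies $\|Px\|^2\le\varepsilon_0\left(\sum_jx_j+k\right)$.

This remains true when $N/k$ is bounded by a constant depending only on $\varepsilon_0$, and $k$ exceeds any prescribed constant.

Parts I to III assume C-2. Part IV treats C-3.

**Part I: Construction**

Fix a small rational $\sigma\in(0,1)$. By (1), there are an admissible pair $(y,z)$ and a point $t>0$ with $yt-zt^2/\kappa>(1-\sigma)A\varphi(t)$. Lowering $y$ and raising $z$ preserves admissibility, and $\varphi$ is continuous at $t$. So we may take $y,z,t$ rational. We may then choose a rational $c_0\ge\varphi(t)$ and a rational $\omega\in(0,1)$ such that $\lambda=\omega^2\ge1/\kappa$ and

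$$yt-z\lambda t^2>(1-\sigma)Ac_0 .$$

Define $D(u)=(1+\sigma)\varphi(u)-yu+zu^2$. By admissibility, $D(u)\ge\sigma\varphi(u)$ for every real $u$. There are constants $0<u_0<u_1$ such that

$$D(u)\ge(1-\lambda/2)zu^2\qquad\text{for }u\notin[u_0,u_1].\tag{3}$$

Indeed, (3) is immediate for $u\le0$ and for $u\ge2y/(\lambda z)$. For small positive $u$ we have $D(u)\ge\sigma\varphi(1)u\ge zu^2$.

Choose a rational $\varepsilon_0\in(0,1)$ so small that

$$g_0:=yt-z(\lambda+\varepsilon_0)t^2\ge(1-\sigma)Ac_0,\qquad \frac{3zu_1^2\varepsilon_0}{\lambda}\le\sigma\min\{\varphi(u_0),c_0\}.\tag{4}$$

All of these numbers are independent of the input. Given an instance $(P,k)$ of Proposition A.1, put

$$\Pi_0=I-(1-\omega)P,\qquad Y_0=\frac{y}{2z}\,\Pi_0^{-1}\mathbf 1 .$$

Then $\Pi_0^T\Pi_0=I-(1-\lambda)P$ has its eigenvalues in $\{\lambda,1\}$, so $\Pi_0$ is $\kappa$-conditioned. Let $U=z\|Y_0\|^2$, and note that $U\le\kappa Ny^2/(4z)=O(k)$. Define the gain

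$$G(b)=z\left(\|Y_0\|^2-\|Y_0-\Pi_0b\|^2\right)=y\sum_jb_j-z\|b\|^2+z(1-\lambda)\|Pb\|^2 .$$

As in Eilat's construction, we finish every instance by appending the negative of each observation. This makes all means zero and changes neither the condition number nor the ratio $\|Y-\Pi b\|^2/\|Y\|^2$. We leave this step implicit, so that $R^2(b)=G(b)/U$.

**Part II: The two cases**

In the Yes case, take $b=tx$. Since $1-(1-\lambda)(1-\varepsilon_0)\le\lambda+\varepsilon_0$,

$$\Theta(b)\le c_0k,\qquad G(b)\ge g_0k.\tag{5}$$

In the No case, we claim that

$$G(b)\le(1+\sigma)\Theta(b)+\sigma c_0k\qquad\text{for every }b.\tag{6}$$

Let $S=\{j\mid b_j\in[u_0,u_1]\}$. Write $b=b'+b''$, where $b'$ is supported on $S$ and $b''$ on its complement. As $b'/u_1\in[0,1]^N$, we have $\|Pb'\|^2\le u_1^2\varepsilon_0(|S|+k)$. Also

$$\|Pb\|^2\le(1+\lambda/2)\|b''\|^2+(1+2/\lambda)\|Pb'\|^2 .$$

By (3), (4) and the bound $D(b_j)\ge\sigma\varphi(u_0)$ for $j\in S$,

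$$z(1-\lambda)\|Pb\|^2\le(1-\lambda/2)z\|b''\|^2+\frac{3zu_1^2\varepsilon_0}{\lambda}(|S|+k)\le\sum_jD(b_j)+\sigma c_0k .$$

Since $G(b)=(1+\sigma)\Theta(b)-\sum_jD(b_j)+z(1-\lambda)\|Pb\|^2$, this proves (6).

For Theorem 3, set $c=c_0k$ and $r=g_0k/U$. As $U=O(k)$, the number $r$ is at least a positive constant $r_0$. In the Yes case, (5) gives $(r,c)\in\Gamma$. In the No case, (4) and (6) give

$$R^2(b)\le r\,\frac{(1+\sigma)\Theta(b)+\sigma c}{(1-\sigma)Ac}.$$

This is the required bound when $\sigma$ is small enough.

**Part III: Prescribing the accuracy level**

For Theorem 1, $r$ is fixed in advance. We add one variable and two observations:

$$\Pi_1=\begin{pmatrix}\Pi_0&0\\0&1\\0&0\end{pmatrix},\qquad Y_1=\begin{pmatrix}Y_0\\T\\Z\end{pmatrix}.$$

The matrix $\Pi_1$ is still $\kappa$-conditioned. With $U_1=U+zT^2+zZ^2$, we have

$$U_1R^2(b,b_{N+1})=G(b)+zT^2-z(T-b_{N+1})^2 .$$

Let $T$ be the least positive integer with $(1-r)zT^2\ge rU$. Let $Z$ be the largest non-negative integer with $rU_1\le g_0k+zT^2$; this inequality holds at $Z=0$. Then $T,Z=O(\sqrt k)$ and $U_1=O(k)$. By the maximality of $Z$, we have $rU_1>g_0k+zT^2-rz(2Z+1)$. Hence, for large $k$,

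$$rU_1\ge g_0k+zT^2-\sigma c_0k,\qquad \varphi(T)\le T\varphi(1)\le\sigma c_0k .$$

Set $c=(1+\sigma)c_0k$. In the Yes case, the vector $(tx,T)$ has cost at most $c$ and accuracy at least $r$. In the No case, (6) shows that every vector of cost at most $(A-\varepsilon)c$ satisfies

$$U_1(r-R^2)\ge c_0k\left[(1-\sigma)A-2\sigma-(1+\sigma)^2(A-\varepsilon)\right].$$

For small $\sigma$ the bracket is at least $\varepsilon/2$. Since $U_1=O(k)$, the difference $r-R^2$ exceeds a constant $\delta>0$.

**Part IV: Fixed costs**

Let $\varphi$ satisfy C-3, so that $A=\kappa$. The counting cost, which equals 1 at every $t\ne0$, satisfies C-2 and has the same constant. Denote its total by $\Theta_0$, and take the instances constructed above for it.

Choose rationals $u>0$ and $c_1$ with $\varphi(u)\le c_1\le(1+\sigma)\varphi(0+)$. The entries of the Yes vector are $0$, $t$ and possibly $T$. Multiply the knowledgebase by an integer large enough that the correspondingly rescaled entries are at most $u$, and multiply $c$ by $c_1$. The condition number is unchanged, and so is the set of accuracies attainable with each support.

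The Yes vector now has $\Theta\le c_1\Theta_0$, while every vector has $\Theta\ge c_1\Theta_0/(1+\sigma)$. Both theorems follow by starting with a smaller $\varepsilon$ and taking $\sigma$ small. QED.

### Proof of Proposition A.1

The following lemma is essentially the decoding argument of Briët, Regev and Saket (2015, Section 3), who follow Guruswami et al. (2016). We prove it in the form that we need.

*Lemma A.2:* For all $\tau,\eta\in(0,1)$ there is an integer $h$ such that, given a finite set $V$ and rational equations defining a linear subspace $H\subseteq(\mathbb{R}^h)^V$, it is NP-hard to distinguish between

*Yes:* $H$ contains a vector $a$ in which every $a_v$ is a standard basis vector;

*No:* for every $a\in H$ with $\sum_v\|a_v\|^2=|V|$, at most $\eta|V|$ indices $v$ have $\|a_v\|_\infty>\tau$.

*Proof.* Apply Theorem B.1 with parameters chosen in this order:

$$\ell_1=\frac{8}{\eta\tau^2},\qquad\zeta=\frac{\eta^2}{16\ell_1^2},\qquad d=d(\zeta),\qquad\ell_2=\frac{32d^2}{\eta\tau^2},\qquad\gamma=\frac{\eta^2}{16\ell_2^2}.$$

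Let $H$ be defined by the equations

$$\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all edges }e=(v,w)\text{ and all }j.\tag{7}$$

A labeling that satisfies all edges gives the vector required in the Yes case.

Suppose that some $a$ violates the No condition. At most $\eta|V|/2$ vertices have $\|a_v\|^2>2/\eta$. So there is a set $V_0$ of at least $\eta|V|/2$ vertices with $\|a_v\|_\infty>\tau$ and $\|a_v\|^2\le2/\eta$. It spans at least $\eta^2|E|/8$ edges. For $v\in V_0$, let

$$I_v=\{i:|a_v(i)|\ge\tau/2\},\qquad J_v=\{i:|a_v(i)|\ge\tau/(4d)\}.$$

Then $1\le|I_v|\le\ell_1$ and $|J_v|\le\ell_2$. By smoothness, $\pi_{ev}$ fails to be injective on $J_v$ for at most a fraction $\gamma\ell_2^2/2$ of the edges at $v$. Discarding these edges for all $v\in V_0$ removes at most $\gamma\ell_2^2|E|$ edges, so at least $\eta^2|E|/16$ edges remain inside $V_0$.

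Consider a remaining edge $e=(v,w)$. Take $i$ with $|a_v(i)|>\tau$ and let $j=\pi_{ev}(i)$. The other terms on the left of (7) lie outside $J_v$, so that side has absolute value at least $3\tau/4$. On the right, at most one term comes from $J_w$, and the others contribute at most $\tau/4$ in absolute value. Hence $\pi_{ew}(i')=j$ for some $i'\in I_w$.

Label each $v\in V_0$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Each remaining edge is satisfied with probability at least $1/\ell_1^2$. Some labeling therefore satisfies a fraction $\zeta$ of all edges, which is impossible in the No case of Theorem B.1. QED.

**The embedding.** Choose an integer $L\ge2$ with $100/(L-1)\le\varepsilon_0$, and put $q_\ell=16^\ell$ for $\ell=1,\dots,L$. Apply Lemma A.2 with $\tau=q_L^{-1/2}$ and $\eta=1/(2q_L)$. Let $K$ be any fixed positive multiple of $q_L^{h-1}$.

Let $\Omega_\ell$ be a list in which each point of $\{1,\dots,q_\ell\}^h$ appears $K/q_\ell^{h-1}$ times. Thus $|\Omega_\ell|=Kq_\ell$. The disjoint union $\Omega$ of these lists has at most $2Kq_L$ elements. Define a linear map $F:\mathbb{R}^h\to\mathbb{R}^\Omega$ by

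$$(Fa)(\xi)=\sum_{i=1}^ha(i)\left(\mathbf 1[\xi_i=1]-\frac1{q_\ell}\right)\qquad\text{for }\xi\in\Omega_\ell .$$

When $\xi$ is uniform in $\Omega_\ell$, the terms in parentheses are independent and have mean zero. Consequently

$$\sum_{\xi\in\Omega_\ell}(Fa)(\xi)^2=K(1-1/q_\ell)\|a\|^2,\qquad\|Fa\|^2\ge(L-1)K\|a\|^2.\tag{8}$$

Let $P$ be the orthogonal projection onto

$$W=\{(Fa_v)_{v\in V}\mid a\in H\}\subseteq\mathbb{R}^{V\times\Omega},$$

and put $k=LK|V|$. The matrix $P$ is rational and computable in polynomial time. We have $N/k\le2q_L/L$, and $k$ can be made large through the choice of $K$.

**The Yes case.** Suppose that $a_v$ is the $i(v)$-th basis vector for each $v$. Put $x(v,\xi)=\mathbf 1[\xi_{i(v)}=1]$. This vector has $K$ ones in each block $\{v\}\times\Omega_\ell$, and hence $k$ ones in all. Its squared distance from $(Fa_v)_v\in W$ is $K|V|\sum_\ell1/q_\ell\le k/L$. Thus $\|Px\|^2\ge(1-1/L)k\ge(1-\varepsilon_0)k$.

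**The No case.** We first show that if $a\in\mathbb{R}^h$ has $\|a\|_\infty\le\tau$, and $\nu^2=1+\|a\|^2$, then

$$\sum_{\xi\in S}|(Fa)(\xi)|\le5\nu\sqrt{K|S|}\qquad\text{for every }S\subseteq\Omega.\tag{9}$$

The second and fourth moments of each centered indicator on $\Omega_\ell$ are at most $1/q_\ell$. So the mean of $(Fa)^4$ over $\Omega_\ell$ is at most

$$\frac{3\|a\|^4}{q_\ell^2}+\frac{\tau^2\|a\|^2}{q_\ell}\le\frac{4\nu^4}{q_\ell^2}.$$

Write $|S|=Ks$. The Cauchy–Schwarz inequality with (8), and Hölder's inequality with the fourth moment, give

$$\sum_{\xi\in S\cap\Omega_\ell}|(Fa)(\xi)|\le K\nu\min\left\{q_\ell^{1/2},\ \sqrt2\,s^{3/4}q_\ell^{-1/4}\right\}.$$

Use the first bound when $q_\ell\le s$ and the second when $q_\ell>s$. The two geometric series sum to at most $K\nu\sqrt s\,(4/3+2\sqrt2)$, which proves (9).

Now let $S\subseteq V\times\Omega$, with sections $S_v\subseteq\Omega$. Let $w=(Fa_v)_v$ be a nonzero vector of $W$, scaled so that $\sum_v\|a_v\|^2=|V|$. By (8), $\|w\|^2\ge(L-1)K|V|$. By (9), the indices with $\|a_v\|_\infty\le\tau$ contribute to $\langle w,\mathbf 1_S\rangle$ at most

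$$5\sqrt K\sum_v\sqrt{(1+\|a_v\|^2)|S_v|}\le5\sqrt{2K|V||S|}\le5\sqrt{\frac{2|S|}{L-1}}\,\|w\| .$$

The other indices account for at most $\eta|V|\cdot2Kq_L=k/L$ coordinates, so they contribute at most $\sqrt{k/L}\,\|w\|$. Since $\|P\mathbf 1_S\|$ is the largest value of $\langle w,\mathbf 1_S\rangle/\|w\|$ on $W$,

$$\|P\mathbf 1_S\|^2\le\frac{100|S|}{L-1}+\frac{2k}{L}\le\varepsilon_0(|S|+k).$$

Finally, $\|Px\|^2-\varepsilon_0\sum_jx_j$ is convex, so the bound extends from the vertices of $[0,1]^N$ to the whole cube. QED.

### Proof of Theorem 4

A *lottery* is a real random variable with finitely many values. The proof of the following lemma is given after the algorithm.

*Lemma A.3 (variance reduction):* Let $\varphi$ be a sparsity cost and let $A=A_\varphi(\kappa)$. For every lottery $\xi$ with values in $[-T,T]$ there is a lottery $\xi'$ with values in $[-T,T]$ such that

$$\mathbb E\xi'=\mathbb E\xi,\qquad\operatorname{Var}\xi'\le\frac{\operatorname{Var}\xi}{\kappa},\qquad\mathbb E\varphi(\xi')\le A\,\mathbb E\varphi(\xi).$$

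**Preparation.** Fix a rational $\eta$ with $0<\eta\le\min\{1/2,\varepsilon/7\}$ and a rational $\bar A\in[A,(1+\eta)A]$. Put $s=\min\{1,\alpha/\bar A\}$, so that $sA\le\alpha$. Write

$$\mathcal L(b)=1-R^2(b),\qquad\chi=\max_j\|X_j\|^2/\|Y\|^2 .$$

The condition on $\Pi$ gives $\Pi^T\Pi/\|Y\|^2\succeq(\chi/\kappa)I$.

Choose a rational $B$ between $2\sqrt{\kappa/\chi}$ and $4\sqrt{\kappa/\chi}$. Let $M=\lceil100\kappa m/\eta\rceil$ and $\delta=B/M$. The *grid* consists of the multiples of $\delta$ in $[-B,B]$. These choices ensure that

$$\left|\sqrt{\mathcal L(b)}-\sqrt{\mathcal L(b')}\right|\le\sqrt\chi\,m\delta\le0.04\eta\quad\text{if }\|b-b'\|_\infty\le\delta,\qquad4\chi mB\delta\le0.64\eta.\tag{10}$$

By C-4, we can compute a symmetric table $f$ on the grid with $\varphi\le f\le(1+\eta)\varphi$. Replacing each entry by the least entry at the same or a larger absolute value makes $f$ non-decreasing in $|t|$ and preserves these inequalities. Call a grid point *cheap* if $f(t)\le\eta^3C$. The cheap points are the grid points of some interval $[-T,T]$.

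Let $b^\circ$ be any vector with $\Theta(b^\circ)\le C$ and $R^2(b^\circ)\ge0$. The algorithm does not depend on $b^\circ$. Since $\|\Pi b^\circ\|\le2\|Y\|$, all entries of $b^\circ$ lie in $[-B,B]$. Rounding them toward zero gives a grid vector $b^1$ with

$$\sum_jf(b^1_j)\le(1+\eta)C,\qquad\mathcal L(b^1)\le\mathcal L(b^\circ)+\eta .$$

At most $2/\eta^3$ entries of $b^1$ are not cheap.

The algorithm enumerates all sets $H$ of at most $2/\eta^3$ indices, together with grid values on $H$ whose total $f$-cost $C_H$ is at most $(1+\eta)C$. There are polynomially many such guesses, and for each it performs Steps 1 to 3. We analyze the guess that lists exactly the entries of $b^1$ that are not cheap.

**Step 1: A convex program.** Assign to each $j\notin H$ a lottery $\xi_j$ on the cheap points. For $j\in H$, let $\xi_j$ be the guessed constant. With $\beta_j=\mathbb E\xi_j$, minimize

$$\Lambda=\mathcal L(\beta)+\frac\chi\kappa\sum_j\operatorname{Var}\xi_j=\left[\mathcal L(\beta)-\frac\chi\kappa\|\beta\|^2\right]+\frac\chi\kappa\sum_j\mathbb E\xi_j^2$$

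subject to

$$C_H+C_L\le(1+\eta)C,\qquad\text{where }C_L=\sum_{j\notin H}\mathbb Ef(\xi_j).$$

The second expression for $\Lambda$ shows that it is a convex quadratic function of the probabilities. The program can therefore be solved in polynomial time. Since $b^1$ is feasible, the optimum satisfies $\Lambda\le\mathcal L(b^\circ)+\eta$.

**Step 2: Reducing the variances.** Mix each optimal lottery with the constant 0, giving weight $s$ to the former. The mixture has mean $s\beta_j$ and expected cost $s\,\mathbb Ef(\xi_j)$. Call its variance $v_j$. By the convexity of $\Lambda$ and $\mathcal L(0)=1$,

$$\mathcal L(s\beta)+\frac\chi\kappa\sum_jv_j\le1-s+s\Lambda\le1-sR^2(b^\circ)+\eta.\tag{11}$$

For $j\in H$, let $\xi'_j$ be the constant $s\beta_j$. For $j\notin H$, use linear programming to find a lottery $\xi'_j$ on the cheap points that minimizes $\mathbb Ef(\xi'_j)$ subject to

$$|\mathbb E\xi'_j-s\beta_j|\le\delta,\qquad\mathbb E(\xi'_j-s\beta_j)^2\le v_j/\kappa+4B\delta .$$

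Applying Lemma A.3 to the mixture and rounding the result toward zero gives a feasible solution. Hence

$$\mathbb Ef(\xi'_j)\le(1+\eta)As\,\mathbb Ef(\xi_j)\le(1+\eta)\alpha\,\mathbb Ef(\xi_j).$$

Draw the coordinates of $\xi'$ independently. By (10) and (11),

$$\mathbb E\mathcal L(\xi')\le\mathcal L(\mathbb E\xi')+\chi\sum_j\operatorname{Var}\xi'_j\le\mathcal L(s\beta)+\frac\chi\kappa\sum_jv_j+\eta\le1-sR^2(b^\circ)+2\eta.\tag{12}$$

In the middle inequality, $\mathcal L(s\beta)\le2$ and (10) give $\mathcal L(\mathbb E\xi')\le\mathcal L(s\beta)+0.12\eta$.

**Step 3: Rounding.** Let $\Psi(b)=\sum_{j\notin H}f(b_j)$ and $\bar\Psi=\mathbb E\Psi(\xi')$. We have $\bar\Psi\le(1+\eta)\alpha C_L\le4\alpha C$. The summands of $\Psi(\xi')$ are independent and lie in $[0,\eta^3C]$, so $\operatorname{Var}\Psi(\xi')\le4\eta^3\alpha C^2$. Define

$$\Phi(b)=\mathcal L(b)+\frac{(\Psi(b)-\bar\Psi)^2}{\eta^2\alpha^2C^2}.$$

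By (12), $\mathbb E\Phi(\xi')\le1-sR^2(b^\circ)+6\eta\le4$.

The function $\Phi$ is a sum of terms that involve at most two coordinates each, so its conditional expectations can be computed in polynomial time. Fix the coordinates one at a time, never increasing the conditional expectation. This yields a vector $b$ with $\Phi(b)\le\mathbb E\Phi(\xi')$. Both terms of $\Phi$ are non-negative, and therefore

$$R^2(b)\ge sR^2(b^\circ)-6\eta\ge\min\{1,\alpha/A\}R^2(b^\circ)-7\eta,\qquad\Psi(b)\le\bar\Psi+2\eta\alpha C .$$

Since $\varphi(s\beta_j)\le f(\beta_j)$ for $j\in H$,

$$\Theta(b)\le C_H+\Psi(b)\le\left[(1+\eta)^2+2\eta\right]\alpha C\le(1+5\eta)\alpha C .$$

The algorithm keeps the zero vector and the outputs of all guesses for which $C_H+\Psi(b)\le(1+5\eta)\alpha C$. It returns the most accurate of these. Taking the supremum over $b^\circ$ proves the theorem. QED.

### Proof of Lemma A.3

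Let $\beta=\mathbb E\xi$. If $\beta=0$, take $\xi'=0$. Otherwise we may assume by symmetry that $\beta>0$. Replace $\xi$ by its positive part $\xi_+$ with probability $\beta/\mathbb E\xi_+$, and by 0 otherwise. This keeps the mean and increases neither the second moment nor the expected cost. So we may assume that $\xi\ge0$.

Every lottery with mean $\beta$ is a mixture of lotteries with mean $\beta$ and at most two values. Variance and expected cost are linear under such mixtures, and a constant lottery needs no change. It is therefore enough to treat a lottery with values $0\le t_1<t_2$, where $t_2$ has probability $p\in(0,1)$. Write

$$\Delta=t_2-t_1,\qquad v=p(1-p)\Delta^2,\qquad c=(1-p)\varphi(t_1)+p\varphi(t_2).$$

**Case 1: C-3 holds.** Here $A=\kappa$. If $p\ge1/\kappa$, take $\xi'=\beta$, whose cost is at most $\varphi(t_2)\le\kappa c$. Otherwise let $\xi'$ equal $t_1+\Delta/\kappa$ with probability $\kappa p$, and $t_1$ with the remaining probability. Its mean is $\beta$, its variance is $p(1-\kappa p)\Delta^2/\kappa\le v/\kappa$, and its expected cost is at most $\kappa c$.

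**Case 2: C-3 fails.** Then C-2 holds and $\varphi$ is continuous on $[0,\infty)$. We first show that (1) also controls parabolas that lie below $\varphi$ only on an initial interval.

*Claim:* If $t>0$, $z\ge0$ and $yu-zu^2\le\varphi(u)$ for all $u\in[0,t]$, then $yt-zt^2/\kappa\le A\varphi(t)$.

*Proof of the claim.* This is clear if $y\le\psi(t)$. Otherwise $z'=\max_{u\ge t}(y-\psi(u))/u$ is positive and is attained at some $u\ge t$. If $z'\le z$, then $(y,z)$ is admissible and (1) applies.

If $z'>z$, then $(y,z')$ is admissible, so $y-z'u/\kappa\le A\psi(u)$. Substituting $z'u=y-\psi(u)$ gives

$$(1-1/\kappa)y\le(A-1/\kappa)\psi(u)\le(A-1/\kappa)\psi(t).$$

Adding $(y-zt)/\kappa\le\psi(t)/\kappa$ and multiplying by $t$ proves the claim.

Suppose now that no lottery on $[t_1,t_2]$ has the required properties. Consider the triples

$$\left(\mathbb E\xi'-\beta,\ \ \mathbb E(\xi'-\beta)^2+s_1,\ \ \mathbb E\varphi(\xi')+s_2\right),$$

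where $\xi'$ is a lottery on $[t_1,t_2]$ and $s_1,s_2\ge0$. They form a closed convex set, being the sum of the convex hull of a compact curve and a closed cone. The point $(0,v/\kappa,Ac)$ lies outside this set, so a linear functional with coefficients $(a,\mu,\mu')$ is strictly smaller at the point than its infimum on the set.

Necessarily $\mu,\mu'\ge0$. Evaluating at $\xi'=\beta$ shows that $\mu'>0$, so we may take $\mu'=1$. Let $q_0$ be the infimum and put $q(u)=q_0-a(u-\beta)-\mu(u-\beta)^2$. Then

$$q\le\varphi\ \text{ on }[t_1,t_2],\qquad q(\beta)-\mu v/\kappa>Ac.\tag{13}$$

Write $q(t_1)=\varphi(t_1)-e$, $q_2=q(t_2)$ and $w=\mu\Delta^2$. Thus $e\ge0$, $q_2\le\varphi(t_2)$, and

$$q(t_1+\theta\Delta)=(1-\theta)(\varphi(t_1)-e)+\theta q_2+w\theta(1-\theta).$$

Taking $\theta=p$ gives

$$q(\beta)-\mu v/\kappa=(1-p)\varphi(t_1)+pq_2+(1-p)\left[(1-1/\kappa)wp-e\right].\tag{14}$$

If $wp\le e$, the right side is at most $c$, contrary to (13). So $w'=w-e/p$ is positive.

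For $\theta\in(0,1]$, the point $u=t_1+\theta\Delta=\theta t_2+(1-\theta)t_1$ is at least as large as both $\theta t_2$ and $t_1$. By C-2,

$$\varphi(u)=\theta t_2\psi(u)+(1-\theta)t_1\psi(u)\le\varphi(\theta t_2)+(1-\theta)\varphi(t_1).$$

Together with $q(u)\le\varphi(u)$, this gives

$$\frac{\varphi(\theta t_2)}{\theta}\ge q_2+(1-\theta)\left(w-\frac e\theta\right).$$

For $\theta\ge p$ the right side is at least $q_2+(1-\theta)w'$. For $\theta<p$, C-2 shows that the left side is at least its value at $p$, and hence at least $q_2+(1-p)w'$. In both cases,

$$\varphi(\theta t_2)\ge\theta q_2+(1-p)w'\,\theta(1-\theta).$$

The right side is a parabola through the origin in the variable $\theta t_2$. The claim, applied with $t=t_2$, yields

$$q_2+(1-1/\kappa)(1-p)w'\le A\varphi(t_2).$$

Finally, $(1-1/\kappa)wp-e\le(1-1/\kappa)pw'$. So the right side of (14) is at most $(1-p)\varphi(t_1)+pA\varphi(t_2)\le Ac$. This contradicts (13). QED.

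### Proof of Corollary 5

If $\rho\le\alpha/A$, Theorem 4 shows that $(\alpha,\rho)$ is attainable. If $\rho>\alpha/A$, choose $\varepsilon_1>0$ such that

$$(1+\varepsilon_1)^2\alpha/A+\varepsilon_1<\rho-\varepsilon_1 .$$

Take the instances of Theorem 3 for $\varepsilon_1$, and run the supposed algorithm with $C=c$ and $\varepsilon=\varepsilon_1\min\{1,r_0\}$. In the Yes case its output has $R^2\ge r(\rho-\varepsilon_1)$. In the No case it has $R^2\le r[(1+\varepsilon_1)^2\alpha/A+\varepsilon_1]$. Computing $R^2$ distinguishes the two cases, so P = NP.

For the last assertion, apply Theorem 4 with $C=c$, a rational $\alpha\in[A,A+\varepsilon)$, and a sufficiently small error. The output always costs at most $(A+\varepsilon)c$. Its accuracy is at least $r-\delta$ in the Yes case and less than $r-\delta$ in the No case. QED.

## Appendix B - Results from the theory of computational complexity

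To say that it is *NP-hard to distinguish* two cases means that a deterministic polynomial time reduction maps satisfiable Boolean formulas to instances of the first case and unsatisfiable formulas to instances of the second. Any efficient algorithm that tells the cases apart would then imply P = NP.

An instance of *Smooth Label Cover* consists of a regular graph $(V,E)$ and, for each edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}:\{1,\dots,h\}\to\{1,\dots,h'\}$. A labeling $i:V\to\{1,\dots,h\}$ *satisfies* $e$ if $\pi_{ev}(i(v))=\pi_{ew}(i(w))$. The following theorem is due to Guruswami et al. (2016), building on Khot (2002). We use the form stated as Theorem 2.1 in the arXiv version of Briët, Regev and Saket (2015).

**Theorem B.1:** *For all $\zeta,\gamma>0$ there are integers $h$ and $h'$, and an integer $d=d(\zeta)$ that does not depend on $\gamma$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with the following properties.*

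1. *For each vertex $v$ and distinct labels $i,i'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every preimage $\pi_{ev}^{-1}(j)$ has at most $d$ elements.*
3. *Every set of $\theta|V|$ vertices spans at least $(\theta^2/2)|E|$ edges.*

We also use the fact that a convex quadratic function with rational coefficients can be minimized exactly over a rational polytope in polynomial time (Kozlov, Tarasov and Khachiyan 1980). Linear programming is a special case.
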